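\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}

\numberwithin{equation}{section}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{cond}[teo]{Condition}
\newtheorem{re}[teo]{Remark}

\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bB}{\mathbf{B}}
\renewcommand{\epsilon}{\varepsilon}

\title{\bf Sharp Propagation of Chaos on Long Time Intervals for a Balls into Bins Model}
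\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the Repeated Balls-into-Bins process $N$ balls lie in $L$ bins and, at every step, each non-empty bin sends one ball to a uniformly chosen bin.
It is known that, for chaotic initial states and $L\to+\infty$, a fixed number $n$ of bins observed up to a fixed time $T$ behave as independent copies of a \emph{nonlinear process}.
We let $n$ and $T$ grow with $L$.
For exchangeable initial states of any positive density, satisfying moment bounds and a quantitative chaos condition, we prove that the total variation distance between the two laws on path space is of exact order
$\min\{1,\,n\sqrt T/L+nT\Var(N)/L^2\}$.
For fixed $n$ and any chaotic initial state with a bounded exponential moment and density $r>0$, we prove that this distance vanishes if and only if $T=o(L^2)$ and $\sqrt T\,(N/L-r)\to0$ in probability.
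\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $N$ balls be distributed among $L$ bins.
At every step all the non-empty bins simultaneously release one ball, and each released ball falls into a bin chosen uniformly and independently.

This Markov chain is the \emph{Repeated Balls-into-Bins} (RBB) process of \cite{BCNPP}.
It describes a closed network of $L$ queues with synchronous service.
It conserves the number of balls and is not reversible.
Its maximum load is studied in \cite{BCNPP,LS} and its mixing time in \cite{CP2}.

Cancrini and Posta \cite[Theorem 3.1]{CP1} proved \emph{propagation of chaos} \cite{Sz} for this process.
Let $d_L(n,T)$ be the total variation distance between the law of the trajectories of $n$ bins up to time $T$ and the law of $n$ independent copies of the limiting \emph{nonlinear process}.
Their theorem says that $d_L(n,T)\to0$ for fixed $n$ and $T$, if the initial state is chaotic.
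In \cite{CP3} they obtained a quantitative version, for more general reassignment rules: for fixed $T$ and $\delta$, the probability that the empirical measure deviates from its limit by more than $\delta$ before time $T$ is $O(L^{-1/2})$, if this is so at time zero.

In this paper we determine for how many bins, and for how long, the approximation is valid.
Assume that the initial state is exchangeable, has positive density, and satisfies the moment and quantitative chaos bounds of Conditions~\ref{co:1} and~\ref{co:2}.
Theorem~\ref{teo:rate} states that
\begin{equation}
  \label{eq:intro}
  d_L(n,T)\asymp\min\Big\{1,\ \frac{n\sqrt T}{L}+\frac{nT\Var(N)}{L^2}\Big\}
\end{equation}
for large $L$, where the constants in the upper and lower bounds do not depend on $n$, $T$ and $L$.
The density need not be small.
If $N$ is deterministic, for instance if we start with one ball in each bin, the distance vanishes exactly when $n^2T=o(L^2)$.
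If the initial loads are i.i.d., not constant and have an exponential moment, it vanishes exactly when $nT=o(L)$.
Theorem~\ref{teo:iff} assumes no rate at time zero.
Under the hypotheses of \cite{CP1}, together with a bounded exponential moment and positive density, it characterizes for fixed $n$ all the horizons $T_L$ such that $d_L(n,T_L)\to0$.

Quantitative propagation of chaos has been studied for many other models.
For networks, total variation bounds on path space and bounded time intervals go back to Graham and M\'el\'eard \cite{GM}.
Luczak and McDiarmid \cite{LM} proved bounds which are uniform in time for the one-time marginals of the supermarket model.
For diffusions, Lacker \cite{La} found the sharp order $n^2/L^2$ of the relative entropy, and his method was extended in \cite{LF,AL}.
In these works on diffusions the bounds on path space have constants which grow exponentially in $T$, while the sharp bounds which are uniform in time concern one-time marginals and require a weak interaction.
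We do not know of an earlier two-sided estimate of the form \eqref{eq:intro}.

The arrivals in the $n$ observed bins depend on the system only through the number of non-empty bins.
This number fluctuates on the scale $\sqrt L$, which would give a relative entropy of order $nT/L$.
The main point of our proof is that, for deterministic $N$, its conditional expectation given the whole past of the observed bins deviates from the mean field value only by $O(\sqrt n)$, uniformly in time.
To see this we expand it along the linearized nonlinear evolution, and bound the information that the observed bins carry about each martingale increment.
The use of the linearized evolution to obtain estimates which are uniform in time comes from the literature on weak propagation of chaos \cite{DT,CH}.
The lower bound comes from two explicit quadratic statistics.

Section~\ref{sec:con} contains the definitions, the stability of the nonlinear process and the fluctuation estimates.
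In Section~\ref{sec:cp} we state and prove the two theorems.

\section{Construction and basic properties}
\label{sec:con}

We first fix some notation and recall some standard inequalities.
For $x\in\integer_+$ let $w(x):=\ind(x>0)$, $e_\lambda(x):=e^{\lambda x}$ and $\nabla\phi(x):=\phi(x+1)-\phi(x)$.
For a signed measure $\nu$ on $\integer_+$ we write $\nu(\phi)$ for the integral of $\phi$, and we put $|\nu|_\lambda:=\sum_xe^{\lambda x}|\nu(\{x\})|$.
The mean of a probability measure $\nu$ is $r(\nu)$.
The $L^q$ norm of a random variable is $\|\cdot\|_q$.
The positive constants $c$ and $C$ may change from line to line.

For probability measures $P,Q$ on a countable set let $\dtv:=\frac12\sum|P-Q|$, $h^2:=\sum(\sqrt P-\sqrt Q)^2$ and $H(P|Q):=\sum P\log(P/Q)$.
For any function $S$,
\begin{equation}
  \label{eq:hel}
  \dtv^2\leq h^2\leq\min\{2,H(P|Q)\},
  \qquad
  \sum|S|\,|P-Q|\leq h\sqrt{2(P+Q)(S^2)}.
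\end{equation}
For $q\geq2$ and martingale differences $d_i$, Burkholder's inequality gives
\begin{equation}
  \label{eq:bur}
  \Big\|\sum_id_i\Big\|_q^2\leq C_q\sum_i\|d_i\|_q^2.
\end{equation}
If $(y_1,\dots,y_L)$ is exchangeable and $y_1+\dots+y_L=0$, then for $n\leq L$
\begin{equation}
  \label{eq:sam}
  \|y_1+\dots+y_n\|_q^2\leq C_q\,n\,\|y_1\|_q^2.
\end{equation}
Indeed, given the unordered values, $y_1,\dots,y_n$ is a sample without replacement.
The expectation of a convex function of its sum is at most the one for a sample with replacement \cite[Theorem 4]{Ho}, to which \eqref{eq:bur} applies.

\subsection{The RBB process and the nonlinear process}

Let $U_i(t)$, $1\leq i\leq L$, $t\geq1$, be i.i.d.\ uniform on $\{1,\dots,L\}$ and independent of the initial state $\eta(0)\in\integer_+^L$.
The RBB process is defined by
\begin{equation*}
  \eta_k(t+1):=\eta_k(t)-w(\eta_k(t))+B_k(t+1),
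  \qquad
  B_k(t+1):=\sum_{i=1}^Lw(\eta_i(t))\ind(U_i(t+1)=k).
\end{equation*}
Let $\cG_t$ be the $\sigma$-field generated by $\eta(0)$ and by the $U_i(s)$ with $s\leq t$.
The number of balls, the empirical measure and the number of non-empty bins are
\begin{equation*}
  N:=\sum_{k=1}^L\eta_k(0),
  \qquad
  m_t:=\frac1L\sum_{k=1}^L\delta_{\eta_k(t)},
  \qquad
  W_t:=Lm_t(w).
\end{equation*}
If $\eta(0)$ is exchangeable, so are the trajectories of the $L$ bins.

For $\rho\in[0,1]$ let $\Gamma_\rho$ be the Markov kernel which sends $x$ to $x-w(x)$ plus a Poisson variable of mean $\rho$.
For a probability measure $\nu$ define
\begin{equation*}
  \Phi(\nu):=\nu\Gamma_{\nu(w)},
  \qquad
  \nu_t:=\Phi^t(\nu),
  \qquad
  \rho_t(\nu):=\nu_t(w).
\end{equation*}
Clearly $r(\nu_t)=r(\nu)$.
A \emph{queue driven by $\nu$} is a Markov chain, with any starting point, whose kernel from time $t$ to time $t+1$ is $\Gamma_{\rho_t(\nu)}$.
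When its initial law is $\nu$ it is the \emph{nonlinear process} of \cite{CP1}, and its law at time $t$ is $\nu_t$.

At any density a positive fraction of the bins becomes empty in a bounded time, and this gives a negative drift to the large loads.
This mechanism is also at the basis of \cite{BCNPP,LS}.
Below $\EE_s$ and $\PP_s$ denote conditioning on the past up to time $s$.

\begin{lemma}
  \label{le:drift}
  For any $R>0$ there is $\lambda_R\in(0,1/2]$ with the following property.
  Let $X(t)$ be either the load of a given bin in a RBB process with $L\geq2$ and $N\leq RL$, or a queue driven by $\nu$ with $r(\nu)\leq R$.
  Then for $\lambda\in(0,\lambda_R]$
  \begin{equation*}
    \EE_se^{\lambda X(s+t)}\leq Ce^{-ct}e^{\lambda X(s)}+C,
  \end{equation*}
  where $c,C$ depend only on $R$ and $\lambda$.
  In particular $|\nu_{s+t}|_\lambda\leq Ce^{-ct}|\nu_s|_\lambda+C$.
\end{lemma}

\begin{proof}
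  By the Markov property we can take $s=0$ and a deterministic starting point.
  Put $j:=\lceil2R\rceil$, $\ell:=j+1$ and $\delta:=4^{-j}/2$.
  At least half of the bins hold at most $j$ balls, and at each step a given bin receives nothing with conditional probability at least $(1-1/L)^L\geq1/4$.
  Hence $\EE W_j/L\leq1-\delta$.
  In the same way $\rho_j(\nu)\leq1-\delta$.

  In both cases the number $A$ of arrivals to $X$ in the first $\ell$ steps satisfies $\EE A\leq\ell-\delta$ and $\EE e^A\leq e^{\ell(e-1)}$.
  By Taylor's formula $\EE e^{\lambda(A-\ell)}\leq1-\lambda\delta/2$ for $\lambda\leq\lambda_R$, if $\lambda_R$ is small enough.
  If $X(0)\geq\ell$, then $X$ is positive at times $0,\dots,\ell-1$ and $X(\ell)=X(0)+A-\ell$, so that
  \begin{equation}
    \label{eq:block}
    \EE e^{\lambda X(\ell)}\leq(1-\lambda\delta/2)e^{\lambda X(0)}.
  \end{equation}
  Otherwise $X(\ell)\leq\ell+A$ and $\EE e^{\lambda X(\ell)}\leq C$.
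  We iterate over blocks of length $\ell$.
  The last incomplete block contributes a bounded factor.
\end{proof}

Meeting times will be controlled by the following form of Harris' argument, see \cite{HM}.

\begin{lemma}
  \label{le:harris}
  Let $V_t\geq1$ be an adapted process and $\tau$ a stopping time.
  Assume that $\EE_sV_{s+t}\leq C_0e^{-c_0t}V_s+C_0$ for all $s,t$, and that for some $j$ and $\beta>0$ we have $\PP_s(\tau\leq s+j)\geq\beta$ on $\{V_s\leq8C_0\}$ for all $s$.
  Then $\EE[V_t\ind(\tau>t)]\leq Ce^{-ct}\EE V_0$, where $c,C$ depend only on $c_0,C_0,j,\beta$.
\end{lemma}

\begin{proof}
  Take $\ell\geq j$ with $C_0e^{-c_0\ell}\leq1/2$, and put $\gamma:=\beta/(2C_0)$ and $\tilde V_t:=(1+\gamma V_t)\ind(\tau>t)$.
  If $V_s\leq8C_0$, then $\EE_s\tilde V_{s+\ell}\leq1-\beta/2+\gamma V_s/2$.
  If $V_s>8C_0$, then $\gamma V_s>4\beta$ and $\EE_s\tilde V_{s+\ell}\leq1+\frac58\gamma V_s$.
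  Moreover $\tilde V_{s+\ell}=0$ on $\{\tau\leq s\}$.
  Thus in all cases $\EE_s\tilde V_{s+\ell}\leq(1-c)\tilde V_s$, and the result follows by iteration.
\end{proof}

\subsection{Stability of the nonlinear process}

In this subsection we fix $R$ and $\lambda\in(0,\lambda_R]$, and the constants depend only on them.
For a probability measure $\nu$ define
\begin{equation*}
  \cL_\nu\phi:=\Gamma_{\nu(w)}\phi+\Phi(\nu)(\nabla\phi)\,w.
\end{equation*}
This is the adjoint of the derivative of $\Phi$ at $\nu$.
More precisely, for $|\phi|\leq e_\lambda$,
\begin{equation}
  \label{eq:tay}
  \big|(\Phi(\nu')-\Phi(\nu))(\phi)-(\nu'-\nu)(\cL_\nu\phi)\big|\leq C|\nu|_\lambda\,|\nu'-\nu|_\lambda^2.
\end{equation}
Indeed, with $\rho:=\nu(w)$ and $\rho':=\nu'(w)$, the difference on the left is
\begin{equation*}
  (\nu'-\nu)(\Gamma_{\rho'}\phi-\Gamma_\rho\phi)+\nu\big(\Gamma_{\rho'}\phi-\Gamma_\rho\phi-(\rho'-\rho)\Gamma_\rho\nabla\phi\big),
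\end{equation*}
and \eqref{eq:tay} follows from $\partial_\rho\Gamma_\rho\phi=\Gamma_\rho\nabla\phi$ and $|\rho'-\rho|\leq|\nu'-\nu|_\lambda$.

The next lemma says that the linearized evolution forgets everything except the conserved quantities.

\begin{lemma}
  \label{le:lin}
  Assume $r(\nu)\leq R$, $|\nu|_\lambda\leq\kappa$ and $|\phi|\leq e_\lambda$.
  For $s\leq t$ let $\phi_{s,t}:=\cL_{\nu_s}\cdots\cL_{\nu_{t-1}}\phi$, with $\phi_{t,t}=\phi$, and write
  \begin{equation*}
    \phi_{s,t}(x)=\phi_{s,t}(0)+\alpha_{s,t}\,x+\psi_{s,t}(x),
    \qquad
    \alpha_{s,t}:=\nabla\phi_{s,t}(0).
  \end{equation*}
  Then $|\alpha_{s,t}|\leq C\kappa$ and $|\psi_{s,t}|\leq C\kappa e^{-c(t-s)}e_\lambda$.
  If $\phi=w$, then $\alpha_{0,t}\in[0,1]$ and $\sum_{t<T}\alpha_{0,t}\geq c_\kappa T$ for all $T\geq1$, where $c_\kappa>0$ depends only on $R,\lambda,\kappa$.
\end{lemma}

\begin{proof}
  Let $Y$ be the Markov chain which at time $t$ moves with the kernel $\Gamma_{\rho_t(\nu)}$ if $Y_t\geq1$, and is resampled from $\nu_{t+1}$ if $Y_t=0$.
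  It represents the number of balls in front of an extra ball with lowest priority.
  We have $\nabla\cL_{\nu_t}\phi(x)=\Gamma_{\rho_t(\nu)}\nabla\phi(x)$ for $x\geq1$ and $\nabla\cL_{\nu_t}\phi(0)=\nu_{t+1}(\nabla\phi)$.
  Therefore
  \begin{equation}
    \label{eq:rep}
    \nabla\phi_{s,t}(x)=\EE[\nabla\phi(Y_t)\,|\,Y_s=x].
  \end{equation}

  Take two independent copies $Y,Y'$, let $\tau$ be their meeting time and put $V_t:=e^{\lambda Y_t}+e^{\lambda Y'_t}+|\nu_t|_\lambda$.
  Let $\ell$ and $\delta$ be as in \eqref{eq:block}.
  If $Y_s\geq\ell$, then for $\ell$ steps $Y$ is a queue driven by $\nu$.
  From any state, $\EE_ue^{\lambda Y_{u+1}}\leq Ce^{\lambda Y_u}+|\nu_{u+1}|_\lambda$.
  Hence
  \begin{equation*}
    \EE_se^{\lambda Y_{s+\ell}}\leq(1-\lambda\delta/2)e^{\lambda Y_s}+C|\nu_s|_\lambda.
  \end{equation*}
  Iterating and using the last assertion of Lemma~\ref{le:drift}, we get $\EE_sV_{s+t}\leq Ce^{-ct}V_s+C$.
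  With \eqref{eq:rep} this gives $|\alpha_{s,t}|\leq C\kappa$.

  Given $M\geq1$, choose $j$ with $e^{\lambda j}\geq2M$.
  If $V_s\leq M$, then $Y_s,Y'_s\leq j$ and $\nu_s([0,j])\geq1/2$, whence $\nu_{s+i}([0,j-i])\geq e^{-i}/2$ for $i\leq j$.
  So each copy passes from $[0,j-i+1]$ at time $s+i-1$ to $[0,j-i]$ at time $s+i$ with probability at least $e^{-j}/2$.
  It follows that
  \begin{equation}
    \label{eq:min}
    \PP_s(Y_{s+j}=Y'_{s+j}=0)\geq(e^{-j}/2)^{2j}\qquad\text{on }\{V_s\leq M\}.
  \end{equation}
  Start the two copies at time $s$ from $x$ and $0$.
  By \eqref{eq:rep} and Lemma~\ref{le:harris},
  \begin{equation*}
    |\nabla\psi_{s,t}(x)|=|\nabla\phi_{s,t}(x)-\nabla\phi_{s,t}(0)|\leq C\EE[V_t\ind(\tau>t)]\leq C\kappa e^{-c(t-s)}e^{\lambda x}.
  \end{equation*}
  As $\psi_{s,t}(0)=0$, a summation gives the bound on $\psi_{s,t}$.

  If $\phi=w$, then $\alpha_{0,t}=\PP(Y_t=0|Y_0=0)$.
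  For $Y_0=Y'_0=0$ and a suitable $M=C\kappa$, Markov's inequality gives $\PP(V_s\leq M)\geq1/2$ for all $s$.
  So \eqref{eq:min} bounds $\alpha_{0,t}$ from below uniformly in $t\geq j$.
  Since $\alpha_{0,0}=1$, the last assertion follows.
\end{proof}

\begin{lemma}
  \label{le:stab}
  Assume $r(\nu),r(\nu')\leq R$ and $|\nu|_\lambda,|\nu'|_\lambda\leq\kappa$.
  Then
  \begin{gather}
    \label{eq:stab}
    |\nu'_t-\nu_t|_\lambda\leq C\kappa\big(e^{-ct}|\nu'-\nu|_\lambda+|r(\nu')-r(\nu)|\big),\\
    \label{eq:resp}
    \Big|\sum_{t<T}(\rho_t(\nu')-\rho_t(\nu))\Big|\geq c_\kappa T\,|r(\nu')-r(\nu)|-C\kappa^2,\\
    \label{eq:cau}
    |\rho_{t+1}(\nu)-\rho_t(\nu)|\leq C\kappa^2e^{-ct}.
  \end{gather}
\end{lemma}

\begin{proof}
  Let $\nu^\theta:=\nu+\theta(\nu'-\nu)$ for $\theta\in[0,1]$, and mark with $\theta$ the objects of Lemma~\ref{le:lin} associated with $\nu^\theta$.
  By \eqref{eq:tay} and the chain rule
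  \begin{equation*}
    \frac{d}{d\theta}\Phi^t(\nu^\theta)(\phi)=(\nu'-\nu)(\phi^\theta_{0,t})
    =\alpha^\theta_{0,t}\,(r(\nu')-r(\nu))+(\nu'-\nu)(\psi^\theta_{0,t}).
  \end{equation*}
  Lemma~\ref{le:lin} and the mean value theorem give \eqref{eq:stab} and \eqref{eq:resp}.
  To get \eqref{eq:cau}, apply \eqref{eq:stab} with $\nu'=\Phi(\nu)$ and $C\kappa$ in place of $\kappa$.
\end{proof}

\subsection{Fluctuations of the number of non-empty bins}

We now compare the RBB process with the nonlinear process started from a given law $\mu$.
We write $r:=r(\mu)$, $\rho_t:=\rho_t(\mu)$ and
\begin{equation*}
  Z_t:=W_t-L\rho_t.
\end{equation*}

\begin{cond}
  \label{co:1}
  The initial state $\eta(0)$ is exchangeable and, for some $\lambda_0,K>0$,
  \begin{equation*}
    r\geq1/K,
    \qquad
    |\mu|_{\lambda_0}\leq K,
    \qquad
    \big\||m_0-\mu|_{\lambda_0}\big\|_{16}\leq K/\sqrt L.
  \end{equation*}
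\end{cond}

Whenever this condition is assumed, as it is in the rest of this section, the constants depend only on $\lambda_0$ and $K$, and $L$ is larger than such a constant.
Put $R:=K/\lambda_0+1\geq r+1$, $\lambda:=\min\{\lambda_0,\lambda_R\}/64$ and $G:=\{N\leq RL\}\in\cG_0$.
Markov's inequality and Lemma~\ref{le:drift} give
\begin{equation}
  \label{eq:mom}
  \|N-rL\|_{16}\leq C\sqrt L,
  \qquad
  \PP(G^c)\leq CL^{-8},
  \qquad
  \sup_t\EE\big[e^{64\lambda\eta_1(t)}\ind_G\big]\leq C.
\end{equation}
Also $|\mu_t|_\lambda\leq C$.
By the Cauchy--Schwarz inequality $r^2\leq\rho_t\sum_xx^2\mu_t(\{x\})$, so that
\begin{equation}
  \label{eq:rho}
  \inf_t\rho_t\geq c.
\end{equation}
For $s\geq1$ define the martingale increments
\begin{equation*}
  M_s(\psi):=\ind_G\,L\big(m_s(\psi)-\EE[m_s(\psi)|\cG_{s-1}]\big).
\end{equation*}

\begin{lemma}
  \label{le:fl}
  If $|\psi|\leq e_{2\lambda}$, then $\|M_s(\psi)\|_{32}\leq C\sqrt L$.
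  Moreover, for all $t$,
  \begin{equation*}
    \big\||m_t-\mu_t|_\lambda\ind_G\big\|_{16}\leq C/\sqrt L,
    \qquad
    \|Z_t\|_{16}\leq C\sqrt L.
  \end{equation*}
\end{lemma}

\begin{proof}
  Let $F:=Lm_s(\psi)$, and let $F^i$ be its value when $U_i:=U_i(s)$ is replaced by an independent copy $U'_i$.
  Let $\eta^i$ be the configuration at time $s$ without the ball, if any, just released by bin $i$.
  Then
  \begin{equation}
    \label{eq:diff}
    |F-F^i|\leq C\big(e_{2\lambda}(\eta^i_{U_i})+e_{2\lambda}(\eta^i_{U'_i})\big).
  \end{equation}
  The pair $(U_i,U'_i)$ is independent of $\cG_{s-1}\vee\sigma(\eta^i)$, and $\eta^i\leq\eta(s)$.
  Thus $\|(F-F^i)\ind_G\|_{32}\leq C$ by \eqref{eq:mom}.
  Now $M_s(\psi)$ is the sum of the martingale differences $\ind_G\EE[F-F^i|\cG_{s-1},U_1,\dots,U_i]$, and the first assertion follows from \eqref{eq:bur}.

  The measures $\EE[m_s|\cG_{s-1}]$ and $\Phi(m_{s-1})$ are the convolutions of the image of $m_{s-1}$ under $x\mapsto x-w(x)$ with $\Bin(W_{s-1},1/L)$ and $\Poi(W_{s-1}/L)$ respectively.
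  The norm $|\cdot|_\lambda$ is submultiplicative under convolution.
  The laws $\Bin(1,1/L)$ and $\Poi(1/L)$ have norm at most $e^{C/L}$, and their difference has norm at most $C/L^2$.
  Replacing one factor at a time we obtain
  \begin{equation}
    \label{eq:bias}
    \big|\EE[m_s|\cG_{s-1}]-\Phi(m_{s-1})\big|_\lambda\leq C|m_{s-1}|_\lambda/L.
  \end{equation}
  On $G$ we have $L|m_s-\EE[m_s|\cG_{s-1}]|_\lambda=\sum_xe^{-\lambda x}|M_s(e^{2\lambda x}\ind_{\{x\}})|$.
  Hence $|m_s-\Phi(m_{s-1})|_\lambda\ind_G$ has $L^{32}$ norm at most $C/\sqrt L$.
  Write
  \begin{equation*}
    m_t-\mu_t=\Phi^t(m_0)-\Phi^t(\mu)+\sum_{s=1}^t\big(\Phi^{t-s}(m_s)-\Phi^{t-s}(\Phi(m_{s-1}))\big).
  \end{equation*}
  Since $m_s$ and $\Phi(m_{s-1})$ have the same mean, \eqref{eq:stab} shows that on $G$
  \begin{equation*}
    \begin{split}
      |m_t-\mu_t|_\lambda&\leq C(1+|m_0-\mu|_\lambda)|m_0-\mu|_\lambda\\
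      &\quad+C\sum_{s=1}^te^{-c(t-s)}(|m_s|_\lambda+|m_{s-1}|_\lambda)\,|m_s-\Phi(m_{s-1})|_\lambda.
    \end{split}
  \end{equation*}
  For the first term use $|m_0-\mu|_\lambda^2\leq2|m_0-\mu|_{2\lambda}$ and Condition~\ref{co:1}.
  For the sum use H\"older's inequality and \eqref{eq:mom}.
  This proves the second assertion.
  The third follows because $|Z_t|\leq L$ and $\PP(G^c)^{1/16}\leq C/\sqrt L$.
\end{proof}

From now on $\alpha_t:=\alpha_{0,t}$ and $\psi_{s,t}$ are those of Lemma~\ref{le:lin} with $\nu=\mu$ and $\phi=w$.
Define
\begin{equation*}
  I_t:=L(m_0-\mu)(\psi_{0,t}),
  \qquad
  M_{s,t}:=M_s(\psi_{s,t}).
\end{equation*}
By Condition~\ref{co:1} and Lemmas~\ref{le:lin} and~\ref{le:fl},
\begin{equation}
  \label{eq:IM}
  \|I_t\|_{16}\leq C\sqrt L\,e^{-ct},
  \qquad
  \|M_{s,t}\|_{16}\leq C\sqrt L\,e^{-c(t-s)}.
\end{equation}

\begin{lemma}
  \label{le:dec}
  For all $t\geq0$,
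  \begin{equation*}
    Z_t=\alpha_t(N-rL)+I_t+J_t,
    \qquad\text{where}\quad
    J_t=\sum_{s=1}^tM_{s,t}+\Delta_t
    \quad\text{and}\quad
    \|\Delta_t\|_8\leq C.
  \end{equation*}
\end{lemma}

\begin{proof}
  Put $\Xi_s(\phi):=L(m_s-\mu_s)(\phi)-L(m_{s-1}-\mu_{s-1})(\cL_{\mu_{s-1}}\phi)$.
  If $\phi$ is affine then $\cL_{\mu_{s-1}}\phi-\phi$ is constant, so $\Xi_s(\phi)=0$ by conservation of the means.
  By telescoping,
  \begin{equation*}
    Z_t=L(m_0-\mu)(\phi_{0,t})+\sum_{s=1}^t\Xi_s(\phi_{s,t})=\alpha_t(N-rL)+I_t+\sum_{s=1}^t\Xi_s(\psi_{s,t}).
  \end{equation*}
  On $G$, by \eqref{eq:tay} and \eqref{eq:bias},
  \begin{equation*}
    |\Xi_s(\psi_{s,t})-M_{s,t}|\leq Ce^{-c(t-s)}\big(|m_{s-1}|_\lambda+L|m_{s-1}-\mu_{s-1}|_\lambda^2\big).
  \end{equation*}
  Thus $\|\Delta_t\ind_G\|_8\leq C$ by Lemma~\ref{le:fl}.
  On $G^c$ we have $|\Delta_t|\leq L+|N-rL|+|I_t|$, so that $\|\Delta_t\ind_{G^c}\|_8\leq L\PP(G^c)^{1/8}+C\sqrt L\,\PP(G^c)^{1/16}\leq C$.
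\end{proof}

\section{Propagation of chaos on long time intervals}
\label{sec:cp}

Let $P_{n,T}$ be the law of $(\eta_k(t):1\leq k\leq n,\ 0\leq t\leq T)$.
Let $Q_{n,T}$ be the law up to time $T$ of $n$ independent nonlinear processes with initial law $\mu$, and put $d_L(n,T):=\dtv(P_{n,T},Q_{n,T})$.
A rate at time $T$ requires a rate at time zero.
We use the entropic assumption of \cite{La}, together with a regularity assumption on the number of balls which is void when $N$ is deterministic.

\begin{cond}
  \label{co:2}
  For all $n\leq L/2$ we have $H_n:=H(P_{n,0}|\mu^{\otimes n})\leq Kn^2/L^2$.
  Moreover $\|N-\EE N\|_8\leq K\|N-\EE N\|_2$.
\end{cond}

Our main results are the following.

\begin{teo}
  \label{teo:rate}
  Assume Conditions~\ref{co:1} and~\ref{co:2}, and define
  \begin{equation*}
    \epsilon:=\frac{n\sqrt T}{L}+\frac{nT\Var(N)}{L^2}.
  \end{equation*}
  There are positive constants $c,C,L_0$, depending only on $\lambda_0$ and $K$, such that for all $L\geq L_0$, $1\leq n\leq L$ and $T\geq1$
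  \begin{equation}
    \label{eq:main}
    c\min\{1,\epsilon\}\leq d_L(n,T)\leq C\min\{1,\epsilon\}
  \end{equation}
  and
  \begin{equation}
    \label{eq:sing}
    1-d_L(n,T)\leq C\Big(\frac{L^4}{n^4T^2}+\frac1{L^2}\Big).
  \end{equation}
  If $n\leq L/4$, then also $H(P_{n,T}|Q_{n,T})\leq C\epsilon^2$.
\end{teo}

\begin{teo}
  \label{teo:iff}
  For each $L$ let the initial state be exchangeable.
  Assume that $P_{k,0}\to\mu^{\otimes k}$ as $L\to+\infty$ for every $k$, that $r=r(\mu)>0$, and that $\sup_L\EE e^{\lambda_1\eta_1(0)}<+\infty$ for some $\lambda_1>0$.
  Fix $n\geq1$ and let $T_L\geq1$ be any sequence of integers.
  Then $d_L(n,T_L)\to0$ if and only if
  \begin{equation*}
    \frac{T_L}{L^2}\to0
    \qquad\text{and}\qquad
    \sqrt{T_L}\,\Big(\frac NL-r\Big)\to0\ \text{ in probability}.
  \end{equation*}
\end{teo}

For bounded $T_L$ the last two conditions are automatic, in agreement with \cite{CP1}.
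Before the proofs we check that Theorem~\ref{teo:rate} covers the usual initial states.
Case (i) below includes equal loads in all the bins.
Case (ii) includes balls thrown independently and uniformly ($\mu$ Poisson) and the Bose--Einstein distribution ($\mu$ geometric).

\begin{lemma}
  \label{le:ex}
  Let $\mu$ have mean $r>0$ and a finite exponential moment.
  Conditions~\ref{co:1} and~\ref{co:2} hold for large $L$, with $\lambda_0$ and $K$ depending only on $\mu$, in the following cases:
  (i) $\eta(0)$ has law $\mu^{\otimes L}$;
  (ii) $\mu$ is non-degenerate with maximal span one, and $\eta(0)$ has law $\mu^{\otimes L}$ conditioned on $N=\lfloor rL\rfloor$.
\end{lemma}

\begin{proof}
  In case (i), \eqref{eq:bur} gives $\|(m_0-\mu)(\{x\})\|_{16}\leq C\mu(\{x\})^{1/16}/\sqrt L$.
  Summing over $x$ we get Condition~\ref{co:1} for small $\lambda_0$.
  Furthermore $H_n=0$, and the bound on $N$ follows from \eqref{eq:bur}.

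  In case (ii) we follow \cite{DF}.
  Let $\sigma^2$ be the variance of $\mu$, let $g_j(y):=\mu^{*j}(\{y\})$ and put $z:=(y-jr)/(\sigma\sqrt j)$.
  The local Edgeworth expansion \cite[Ch.~VII]{Pe} states that, for some constant $\gamma$ and uniformly in $y$,
  \begin{equation*}
    \sigma\sqrt{2\pi j}\,g_j(y)=e^{-z^2/2}\big(1+\gamma(z^3-3z)/\sqrt j\big)+O(1/j).
  \end{equation*}
  The right hand side is bounded and equals $1+O(z^2+1/j)$.
  The density of $P_{n,0}$ with respect to $\mu^{\otimes n}$ is $f=g_{L-n}(N-\Sigma)/g_L(N)$, where $\Sigma$ is the sum of the $n$ coordinates.
  For $n\leq L/2$ we obtain $f\leq C$ and $|f-1|\leq C(n+(\Sigma-nr)^2)/L$.
  Hence $H_n\leq\mu^{\otimes n}((f-1)^2)\leq Cn^2/L^2$.
  Condition~\ref{co:1} follows from case (i) and $f\leq C$, by splitting the bins into three groups of size at most $L/2$.
\end{proof}

In the proofs we use the notation
\begin{equation*}
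  p:=\frac nL,
  \qquad
  v:=\Var(N),
  \qquad
  a:=\frac{n\sqrt T}L,
  \qquad
  b:=\frac{nTv}{L^2},
\end{equation*}
so that $\epsilon=a+b$.
Let $\cF_t$ be the $\sigma$-field generated by the first $n$ bins up to time $t$.
The arrivals to these bins and the departures from them are
\begin{equation*}
  A_t:=\sum_{k\leq n}B_k(t),
  \qquad
  D_t:=\sum_{k\leq n}w(\eta_k(t)).
\end{equation*}
Both are $\cF_t$-measurable.
Given $\cG_t$, the law of $A_{t+1}$ is $\Bin(W_t,p)$, whose mean is at most $n$.
Under Condition~\ref{co:1}, the usual bound on binomial moments, Lemma~\ref{le:fl} and \eqref{eq:sam} give
\begin{equation}
  \label{eq:AD}
  \|A_{t+1}-pW_t\|_8+\|pW_t-n\rho_t\|_8+\|D_t-pW_t\|_8\leq C\sqrt n.
\end{equation}

\subsection{The upper bound}

In this subsection we assume Condition~\ref{co:1} and $n\leq L/4$.
Let $\bB_{s,t}:=(B_k(u+1):k\leq n,\ s\leq u<t)$.
Let $\Pi_{s,t}$ be the law under which these variables are independent and $B_k(u+1)\sim\Poi(\rho_u)$.
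For a $\sigma$-field $\cA\subset\cG_s$ define the random variable
\begin{equation*}
  \cE_{s,t}(\cA):=H\big(\PP(\bB_{s,t}\in\cdot\,|\cA)\,\big|\,\Pi_{s,t}\big).
\end{equation*}
A trajectory is in one to one correspondence with its starting point and its arrivals.
Hence
\begin{equation}
  \label{eq:chain}
  H(P_{n,T}|Q_{n,T})=H_n+\EE\cE_{0,T}(\cF_0).
\end{equation}
The first lemma reduces the problem to an estimate of conditional expectations of $Z_u$.
Its proof follows the approach to Poisson approximation of \cite{KHJ}.

\begin{lemma}
  \label{le:ent}
  For $s<t$ and $\cA\subset\cG_s$,
  \begin{equation*}
    \cE_{s,t}(\cA)\leq\frac{Cn}{L^2}\sum_{u=s}^{t-1}\EE\Big[\EE[Z_u|\cA,\bB_{s,u+1}]^2+(A_{u+1}-n\rho_u)^2\,\Big|\,\cA\Big].
  \end{equation*}
  In particular $\|\cE_{s,t}(\cG_s)\|_2\leq C(t-s)n/L$.
\end{lemma}

\begin{proof}
  Let $\pi:=\Poi(\Lambda)$.
  The inequality of Bobkov and Ledoux \cite[Corollary 4]{BL} states that $\pi(f\log f)\leq\Lambda\,\pi((\nabla f)^2/f)$ for any positive probability density $f$ with respect to $\pi$.
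  By approximation it also holds when the support of $f$ is an interval $\{0,\dots,j\}$, with the convention $0/0=0$.

  Let $W\leq L$ be a random non-negative integer and, given $W$, let $A\sim\Bin(W,p)$.
  Take $\Lambda=n\rho$ with $\rho>0$, and let $f$ be the density of the law of $A$.
  Since $(x+1)\binom W{x+1}=(W-x)\binom Wx$, on the support of $f$ we have
  \begin{equation*}
    \frac{\nabla f(x)}{f(x)}=\frac{\EE[W-A|A=x]}{(1-p)L\rho}-1=\frac{\EE[W-L\rho|A=x]-(x-n\rho)}{(1-p)L\rho}.
  \end{equation*}
  Therefore
  \begin{equation}
    \label{eq:one}
    H\big(\PP(A\in\cdot)\,|\Poi(n\rho)\big)\leq\frac{2n}{(1-p)^2L^2\rho}\,\EE\Big[\EE[W-L\rho|A]^2+(A-n\rho)^2\Big].
  \end{equation}

  We now apply the chain rule for relative entropy.
  Given the past and $A_{u+1}$, the vector $(B_k(u+1))_{k\leq n}$ is multinomial with equal cell probabilities, both for the RBB process and under $\Pi_{s,t}$.
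  So step $u+1$ contributes only the entropy of the law of $A_{u+1}$ given $\cA$ and $\bB_{s,u}$.
  We bound it by \eqref{eq:one} with $W=W_u$, and use \eqref{eq:rho}.
  By Jensen's inequality the conditioning on $(\cA,\bB_{s,u},A_{u+1})$ can be enlarged to $(\cA,\bB_{s,u+1})$.
  The last assertion follows from Lemma~\ref{le:fl} and \eqref{eq:AD}.
\end{proof}

The second lemma goes in the opposite direction: an observation with small entropy changes conditional expectations only a little.
It is a conditional variant of the Hellinger form of the Cram\'er--Rao inequality \cite{IH}.

\begin{lemma}
  \label{le:cr}
  Let $\cK\subset\cG_s$ be a $\sigma$-field, and let $X\in L^4$ be $\cG_s$-measurable with $\EE[X|\cK]=0$.
  Then for $t>s$
  \begin{equation*}
    \big\|\EE[X|\cK,\bB_{s,t}]\big\|_2^2\leq8\EE\big[(X^2+\EE[X^2|\cK])\,\cE_{s,t}(\cG_s)\big].
  \end{equation*}
\end{lemma}

\begin{proof}
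  Write $\EE'$ for $\EE[\,\cdot\,|\cK]$ and $\cE$ for $\cE_{s,t}(\cG_s)$.
  Put $g_y:=\PP(\bB_{s,t}=y|\cG_s)^{1/2}$ and $\bar g_y:=\EE'g_y$.
  As $\EE'X=0$,
  \begin{equation*}
    \EE'[Xg_y^2]^2=\EE'[X(g_y-\bar g_y)(g_y+\bar g_y)]^2\leq4\EE'[g_y^2]\,\EE'[X^2(g_y-\bar g_y)^2].
  \end{equation*}
  By Bayes' formula, omitting the terms with zero denominator,
  \begin{equation*}
    \EE'\big[\EE[X|\cK,\bB_{s,t}]^2\big]=\sum_y\frac{\EE'[Xg_y^2]^2}{\EE'[g_y^2]}\leq4\EE'\Big[X^2\sum_y(g_y-\bar g_y)^2\Big].
  \end{equation*}
  Add and subtract $\Pi_{s,t}(\{y\})^{1/2}$ inside the square.
  By \eqref{eq:hel} and Jensen's inequality, $\sum_y(g_y-\bar g_y)^2\leq2\cE+2\EE'\cE$.
  Taking expectations we conclude.
\end{proof}

The next lemma is the key estimate.
It improves the bound $C\sqrt L$ on $J_t$ to $C\sqrt n$ for the part of $J_t$ which can be inferred from the $n$ bins.
The weight $\xi$ will be needed to deal with the initial state.

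\begin{lemma}
  \label{le:key}
  Let $\xi\in L^8$ be $\cG_0$-measurable.
  Then for all $t$
  \begin{gather}
    \label{eq:key}
    \big\|\xi\EE[J_t|\cG_0\vee\cF_{t+1}]\big\|_2\leq C\sqrt n\,\|\xi\|_8,\\
    \label{eq:que}
    \EE\big[\xi^2\cE_{0,t}(\cG_0)\big]\leq C\|\xi\|_8^2\,\theta_t,
    \qquad\text{where}\quad
    \theta_t:=\frac nL+\frac{tn\,(n+\|N-rL\|_8^2)}{L^2}.
  \end{gather}
\end{lemma}

\begin{proof}
  Fix $1\leq s\leq t$.
  Let $\cK_s$ be generated by $\cG_{s-1}$ and by the variables $\tilde U_i:=\min\{U_i(s),n+1\}$, $i\leq L$.
  Then $\cG_0\vee\cF_s\subset\cK_s\subset\cG_s$.
  Split $M_{s,t}=M'+M''$ with $M':=\EE[M_{s,t}|\cK_s]$.

  We first bound $M'$.
  Let $F$ and $F^i$ be as in the proof of Lemma~\ref{le:fl}, with $\psi=\psi_{s,t}$.
  Given $\cG_{s-1}$, the variable $M'$ is a centered function of the independent variables $\tilde U_i$.
  When $U_i$ is replaced by $U'_i$ it changes by a conditional expectation of $\ind_G(F-F^i)$, and it does not change if $U_i,U'_i>n$.
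  The Efron--Stein inequality, the symmetry between $U_i$ and $U'_i$, and \eqref{eq:diff} give
  \begin{equation*}
    \begin{split}
      \EE[M'^2|\cG_{s-1}]&\leq\ind_G\sum_{i=1}^L\EE\big[(F-F^i)^2\ind(U_i\leq n)\big|\cG_{s-1}\big]\\
      &\leq Ce^{-c(t-s)}\ind_G\EE\Big[\sum_{k\leq n}e^{4\lambda\eta_k(s)}+n|m_s|_{4\lambda}\Big|\cG_{s-1}\Big].
    \end{split}
  \end{equation*}
  By \eqref{eq:mom} the last expression has $L^2$ norm at most $Cne^{-c(t-s)}$.
  Hence $\|\xi M'\|_2^2\leq Cne^{-c(t-s)}\|\xi\|_8^2$.

  For $M''$ we apply Lemma~\ref{le:cr} with $X=\xi M''$ and $\cK=\cK_s$.
  By \eqref{eq:IM} and Lemma~\ref{le:ent},
  \begin{equation*}
    \begin{split}
      \big\|\EE[\xi M''|\cK_s,\bB_{s,t+1}]\big\|_2^2&\leq16\|\xi M''\|_4^2\,\|\cE_{s,t+1}(\cG_s)\|_2\\
      &\leq C\|\xi\|_8^2\,Le^{-c(t-s)}\,(t+1-s)\frac nL.
    \end{split}
  \end{equation*}
  Since $\cG_0\vee\cF_{t+1}\subset\cK_s\vee\sigma(\bB_{s,t+1})$, the two bounds show that
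  \begin{equation*}
    \big\|\xi\EE[M_{s,t}|\cG_0\vee\cF_{t+1}]\big\|_2\leq C\sqrt n\,e^{-c(t-s)}\|\xi\|_8.
  \end{equation*}
  Summing over $s$ and using $\|\Delta_t\|_8\leq C$ we get \eqref{eq:key}.

  Finally use Lemma~\ref{le:ent} with $s=0$ and $\cA=\cG_0$.
  By Lemma~\ref{le:dec}, \eqref{eq:IM}, \eqref{eq:AD} and \eqref{eq:key},
  \begin{equation*}
    \EE\big[\xi^2\cE_{0,t}(\cG_0)\big]\leq\frac{Cn}{L^2}\|\xi\|_8^2\sum_{u<t}\big(\|N-rL\|_8^2+Le^{-cu}+n\big),
  \end{equation*}
  which gives \eqref{eq:que}.
\end{proof}

It remains to control the terms of Lemma~\ref{le:dec} which depend on the initial state.

\begin{lemma}
  \label{le:ini}
  Assume also Condition~\ref{co:2}.
  Then $|\EE N-rL|\leq C$ and, for $|\psi|\leq e_\lambda$,
  \begin{equation*}
    \big\|\EE[L(m_0-\mu)(\psi)|\cF_0]\big\|_2\leq C\sqrt n.
  \end{equation*}
\end{lemma}

\begin{proof}
  By \eqref{eq:hel}, $|\EE\eta_1(0)-r|\leq C\sqrt{H_1}\leq C/L$, which is the first assertion.
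  Let $\nu$ be the law of $\eta_L(0)$ given $\cF_0$.
  By exchangeability
  \begin{equation*}
    \EE[L(m_0-\mu)(\psi)|\cF_0]=\sum_{k\leq n}\big(\psi(\eta_k(0))-m_0(\psi)\big)+n(m_0-\mu)(\psi)+(L-n)(\nu-\mu)(\psi).
  \end{equation*}
  The first two terms have $L^2$ norm at most $C\sqrt n$, by \eqref{eq:sam} and Condition~\ref{co:1}.

  By the chain rule $\EE H(\nu|\mu)=H_{n+1}-H_n$.
  By convexity of relative entropy this quantity is non-decreasing in $n$, so it is at most $H_{2n}/n\leq4Kn/L^2$.
  Put $X:=\EE[\,|m_0-\mu|_{\lambda_0}\,|\cF_0]$ and $h:=h(\nu,\mu)$.
  We have $\nu(\psi^2)\leq\frac L{L-n}\EE[m_0(\psi^2)|\cF_0]\leq2(K+X)$.
  Distinguishing between $X\leq1$ and $X>1$, we deduce from \eqref{eq:hel} that
  \begin{equation*}
    \big((\nu-\mu)(\psi)\big)^2\leq Ch^2(1+X)\leq C\big(H(\nu|\mu)+X^4\big).
  \end{equation*}
  As $\EE X^4\leq C/L^2$, the right hand side has mean at most $Cn/L^2$.
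\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{teo:rate}]
  If $n>L/4$ then $\epsilon>1/4$ and there is nothing to prove.
  Let $n\leq L/4$ and $t<T$.
  Given a $\cG_0$-measurable $X\in L^8$, apply Lemma~\ref{le:cr} to $\bar X:=X-\EE[X|\cF_0]$, with $s=0$ and $\cK=\cF_0$.
  Then use \eqref{eq:que} with $\xi^2=\bar X^2+\EE[\bar X^2|\cF_0]$.
  The result is
  \begin{equation}
    \label{eq:X}
    \big\|\EE[X|\cF_{t+1}]\big\|_2^2\leq\big\|\EE[X|\cF_0]\big\|_2^2+C\|X\|_8^2\,\theta_{t+1}.
  \end{equation}

  Take first $X=I_t$.
  By \eqref{eq:mom} we have $\theta_{t+1}\leq C(t+1)n/L$.
  So \eqref{eq:IM} and Lemma~\ref{le:ini} show that the right hand side of \eqref{eq:X} is at most $Cn$.

  Take next $X=N-\EE N$.
  By Condition~\ref{co:2} and Lemma~\ref{le:ini} we have $\|X\|_8^2\leq Cv$ and $\|N-rL\|_8^2\leq C(1+v)$, whence $\theta_{t+1}\leq C(n/L+a^2+b)$.
  Since $v\leq CL$, Lemma~\ref{le:ini} shows that the right hand side of \eqref{eq:X} is at most $Cn+Cv(a^2+b)$.
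  The left hand side is also at most $v$.

  Combining these bounds with Lemma~\ref{le:dec} and with \eqref{eq:key} for $\xi=1$, we obtain
  \begin{equation}
    \label{eq:filter}
    \big\|\EE[Z_t|\cF_{t+1}]\big\|_2^2\leq Cn+Cv\min\{1,a^2+b\}.
  \end{equation}
  By \eqref{eq:chain}, Lemma~\ref{le:ent} with $\cA=\cF_0$, and \eqref{eq:AD},
  \begin{equation*}
    H(P_{n,T}|Q_{n,T})\leq Ca^2+Cb\min\{1,a^2+b\}\leq Ca^2+Cb(a+b)\leq C\epsilon^2.
  \end{equation*}
  The upper bound in \eqref{eq:main} follows from \eqref{eq:hel}.
\end{proof}

\subsection{The lower bound}

By the Cauchy--Schwarz inequality and \eqref{eq:hel}, any function $S$ satisfies
\begin{equation}
  \label{eq:test}
  (P(S)-Q(S))^2\leq\sum|P-Q|\cdot\sum S^2|P-Q|\leq2\,\dtv(P,Q)\,h(P,Q)\sqrt{2(P+Q)(S^4)}.
\end{equation}
We apply this to two statistics of the first $n$ bins.
The first one detects that the arrivals are binomial rather than Poisson:
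\begin{equation}
  \label{eq:S}
  S:=\frac1{n\sqrt T}\sum_{t<T}S_t,
  \qquad
  S_t:=(A_{t+1}-n\rho_t)(A_{t+1}-D_t)-A_{t+1}.
\end{equation}
The factor $A_{t+1}-D_t$ is chosen so that the variance of $W_t$ does not enter the mean of $S$.

\begin{lemma}
  \label{le:S}
  Assume Condition~\ref{co:1} and let $n\leq L$.
  Then $Q_{n,T}(S)=0$ and $Q_{n,T}(S^4)\leq C$, while for the RBB process
  \begin{equation*}
    ca\leq-\EE S\leq a,
    \qquad
    \|S-\EE S\|_4\leq C(1+a/\sqrt L).
  \end{equation*}
\end{lemma}

\begin{proof}
  Under $Q_{n,T}$ the variable $A_{t+1}\sim\Poi(n\rho_t)$ is independent of the past and $D_t\sim\Bin(n,\rho_t)$.
  So the $S_t$ are martingale differences with $L^4$ norm at most $Cn$, and \eqref{eq:bur} applies.

  For the RBB process $\|S_t\|_4\leq Cn$ by \eqref{eq:AD}.
  With $X_t:=Z_t(D_t-pW_t)$ we have
  \begin{equation*}
    \EE[S_t|\cG_t]=p(1-p)W_t+pZ_t(pW_t-D_t)-pW_t=-p^2W_t-pX_t.
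  \end{equation*}
  By exchangeability $\EE X_t=0$.
  For large $L$ we have $cL\leq\EE W_t\leq L$, by \eqref{eq:rho} and Lemma~\ref{le:fl}.
  This gives the bounds on $\EE S$.

  The martingale $\sum_{t<T}(S_t-\EE[S_t|\cG_t])$ has $L^4$ norm at most $Cn\sqrt T$.
  Furthermore $\|W_t-\EE W_t\|_4\leq C\sqrt L$ and $\|X_t\ind_{G^c}\|_4\leq nL\PP(G^c)^{1/4}\leq Cn/L$.
  These three terms contribute at most $C(1+a/\sqrt L)$ to $\|S-\EE S\|_4$.
  It is therefore enough to show that
  \begin{equation}
    \label{eq:sumX}
    \Big\|\ind_G\sum_{t<T}X_t\Big\|_4\leq C\sqrt{nLT}.
  \end{equation}

  Fix $s\leq t$ and put $y_k:=\ind_G\EE[Z_t(w(\eta_k(t))-W_t/L)|\cG_s]$.
  The vector $(y_k)_{k\leq L}$ is exchangeable and has zero sum.
  Hence $y_1=\frac1L\sum_k(y_1-y_k)$ and $\|y_1\|_4\leq\|y_1-y_2\|_4$.
  Let $\tau:=\inf\{u\geq s:\eta_1(u)=\eta_2(u)\}$.
  After time $\tau$ the conditional law of the process is invariant under the exchange of bins $1$ and $2$, so the event $\{\tau\leq t\}$ does not contribute to $y_1-y_2$.
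  Thus
  \begin{equation*}
    \|y_1-y_2\|_4\leq\|Z_t\|_8\,\PP(G,\tau>t)^{1/8}.
  \end{equation*}
  On $G$ we can apply Lemma~\ref{le:harris}, from time $s$, to $V_u:=e^{\lambda\eta_1(u)}+e^{\lambda\eta_2(u)}$.
  Its first hypothesis is Lemma~\ref{le:drift}.
  The second holds because two loads at most $j$ are both zero after $j$ steps with probability at least $(1-2/L)^{Lj}\geq16^{-j}$.
  With \eqref{eq:mom} we obtain $\PP(G,\tau>t)\leq Ce^{-c(t-s)}$.
  By \eqref{eq:sam},
  \begin{equation*}
    \big\|\ind_G\EE[X_t|\cG_s]\big\|_4=\|y_1+\dots+y_n\|_4\leq C\sqrt{nL}\,e^{-c(t-s)}.
  \end{equation*}
  So the martingale $s\mapsto\EE[\ind_G\sum_{t<T}X_t|\cG_s]$ has initial value and increments of $L^4$ norm at most $C\sqrt{nL}$.
  Now \eqref{eq:sumX} follows from \eqref{eq:bur}.
\end{proof}

The second statistic detects the fluctuations of the number of balls:
\begin{equation*}
  S':=\frac{(\bar A-\Lambda)^2-\bar A}{nT},
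  \qquad
  \bar A:=\sum_{t<T}A_{t+1},
  \qquad
  \Lambda:=n\sum_{t<T}\rho_t.
\end{equation*}

\begin{lemma}
  \label{le:S2}
  Assume Conditions~\ref{co:1} and~\ref{co:2}, and let $\epsilon\leq1$.
  Then $Q_{n,T}(S')=0$ and $Q_{n,T}(S'^4)\leq C$, while for the RBB process $\|S'\|_4\leq C$ and $\EE S'\geq cb-Ca$.
\end{lemma}

\begin{proof}
  Under $Q_{n,T}$ we have $\bar A\sim\Poi(\Lambda)$ with $\Lambda\leq nT$, which gives the first two assertions.
  For the RBB process write $\bar A-\Lambda=\bar M+p\bar Z$, where $\bar M:=\sum_{t<T}(A_{t+1}-pW_t)$ and $\bar Z:=\sum_{t<T}Z_t$.
  By \eqref{eq:bur} and \eqref{eq:AD}, $\|\bar M\|_8\leq C\sqrt{nT}$.
  The sums $\sum_{t=s}^{T-1}M_{s,t}$ are martingale differences in $s$, with $L^8$ norm at most $C\sqrt L$.
  Hence Lemmas~\ref{le:lin}, \ref{le:dec} and~\ref{le:ini} give
  \begin{equation}
    \label{eq:Zbar}
    \|\bar Z-\bar\alpha(N-\EE N)\|_8\leq C(\sqrt{LT}+T),
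    \qquad
    \bar\alpha:=\sum_{t<T}\alpha_t\in[cT,T].
  \end{equation}
  It follows that $p^2\|\bar Z\|_8^2\leq CnT(b+p+a^2)\leq CnT$, and so $\|S'\|_4\leq C$.

  The expectation of $\bar Z\sum_{t<T}(B_k(t+1)-W_t/L)$ does not depend on $k$, and its sum over $k\leq L$ is zero.
  Hence $\EE[\bar M\bar Z]=0$.
  Moreover $\EE\bar M^2=p(1-p)\sum_{t<T}\EE W_t$ and $\EE\bar A=p\sum_{t<T}\EE W_t$.
  Using \eqref{eq:Zbar} and $p\leq a\leq1$ we conclude that
  \begin{equation*}
    \EE S'=\frac{p^2}{nT}\Big(\EE\bar Z^2-\sum_{t<T}\EE W_t\Big)\geq\frac{p^2}{nT}\big(cT^2v-CLT-CT^2\big)\geq cb-Ca.
    \qedhere
  \end{equation*}
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{teo:rate}]
  Suppose first that $n\leq L/4$ and $\epsilon\leq1$.
  By Lemmas~\ref{le:S} and~\ref{le:S2}, the statistics $S$ and $S'$ have bounded fourth moments under both laws.
  For one of them the two means differ by at least $\max\{ca,cb-Ca\}$, which is at least a constant times $\epsilon$.
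  The entropy bound gives $h(P_{n,T},Q_{n,T})\leq C\epsilon$.
  So \eqref{eq:test} yields $d_L(n,T)\geq c\epsilon$.

  In the other cases we use that $d_L(n,T)$ is non-decreasing in $n$ and $T$.
  Replace $n$ by $\min\{n,\lfloor L/4\rfloor\}$, which leaves $\epsilon\geq1/5$.
  Then decrease $T$, and afterwards $n$, by one unit at a time until $\epsilon\leq1$.
  Each step divides $\epsilon$ by at most $2$, and $\epsilon\leq C/L$ when $n=T=1$.
  We end with $\epsilon\in[1/5,1]$, and so $d_L(n,T)\geq c$.
  This proves \eqref{eq:main}.

  Finally consider the event $\{S\leq\EE S/2\}$.
  By Lemma~\ref{le:S} and Markov's inequality, its $Q_{n,T}$-probability is at most $Ca^{-4}$ and its $P_{n,T}$-probability is at least $1-C(a^{-4}+L^{-2})$.
  This is \eqref{eq:sing}.
\end{proof}

\subsection{General chaotic initial states}

Lemmas~\ref{le:key} and~\ref{le:S} use only Condition~\ref{co:1}.
We can therefore apply them after conditioning on the initial empirical measure.

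\begin{proof}[Proof of Theorem~\ref{teo:iff}]
  Write $T=T_L$ and put $\lambda_0:=\lambda_1/2$.
  By exchangeability and the convergence of $P_{2,0}$, we have $m_0(\{x\})\to\mu(\{x\})$ in $L^2$ for every $x$.
  Both $\EE m_0(\{x\})$ and $\mu(\{x\})$ are at most $Ce^{-\lambda_1x}$, so by dominated convergence
  \begin{equation}
    \label{eq:lln}
    \EE|m_0-\mu|_{\lambda_0}\to0.
  \end{equation}
  In particular $N/L\to r$ in probability.
  Fix $K>\max\{|\mu|_{\lambda_0},1/r\}$.
  The event $\Omega_L:=\{|m_0|_{\lambda_0}\leq K,\ r(m_0)\geq1/K\}$ has probability tending to one.
  Conditionally on $m_0$ the initial state is still exchangeable.
  On $\Omega_L$ it satisfies Condition~\ref{co:1} with $m_0$ in place of $\mu$, and $N=r(m_0)L$.

  \emph{Sufficiency.}
  Let $\Pi(\nu)$ be the law $\Pi_{0,T}$ with the means $\rho_t(\nu)$ in place of $\rho_t$.
  Apply \eqref{eq:que} with $\xi=1$, conditionally on $m_0$.
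  Here $\theta_T=n/L+n^2T/L^2$, so that
  \begin{equation}
    \label{eq:cond}
    T/L^2\to0\quad\Longrightarrow\quad\EE\dtv\big(\PP(\bB_{0,T}\in\cdot\,|\cG_0),\Pi(m_0)\big)\to0.
  \end{equation}
  On $\Omega_L$, by \eqref{eq:stab} and \eqref{eq:rho},
  \begin{equation*}
    h^2(\Pi(m_0),\Pi(\mu))\leq n\sum_{t<T}\big(\sqrt{\rho_t(m_0)}-\sqrt{\rho_t}\big)^2\leq Cn\big(|m_0-\mu|_\lambda^2+T(N/L-r)^2\big).
  \end{equation*}
  If both conditions of the theorem hold, this tends to zero in probability, and we can replace $\Pi(m_0)$ by $\Pi(\mu)$ in \eqref{eq:cond}.
  The state space is countable, so $P_{n,0}\to\mu^{\otimes n}$ in total variation.
  Hence $d_L(n,T)\to0$.

  \emph{Necessity of the first condition.}
  Suppose that $T/L^2$ does not tend to zero.
  By monotonicity it is enough to bound $d_L(n,T)$ from below when $n=1$ and $T=\lceil\gamma L^2\rceil$, for a fixed $\gamma>0$ on which the constants may now depend.
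  Let $\tilde S$ be the statistic \eqref{eq:S} with $\rho_t(m_0)$ in place of $\rho_t$.
  By Lemma~\ref{le:S}, conditionally on $m_0$ and uniformly on $\Omega_L$, it has bounded fourth moment and mean at most $-c$.
  Since $A_{t+1}-D_t=\eta_1(t+1)-\eta_1(t)$,
  \begin{equation*}
    S-\tilde S=\frac1{\sqrt T}\sum_{t<T}(\rho_t(m_0)-\rho_t)(\eta_1(t+1)-\eta_1(t)).
  \end{equation*}
  Sum by parts and use \eqref{eq:cau} and \eqref{eq:mom}, noting that $\Omega_L\subset G$.
  The conditional $L^4$ norm of $S-\tilde S$ is then at most $C/\sqrt T$ on $\Omega_L$.
  Therefore, under $\PP(\,\cdot\,|\Omega_L)$ and for large $L$, also $S$ has bounded fourth moment and mean at most $-c$.
  Inequality \eqref{eq:test} with $h\leq\sqrt2$ gives $d_L(1,T)\geq c-\PP(\Omega_L^c)$.

  \emph{Necessity of the second condition.}
  Assume $d_L(n,T)\to0$, so that $T/L^2\to0$.
  The second condition holds along any subsequence on which $T$ is bounded.
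  So we can suppose $T\to+\infty$, and then $\Lambda\geq cT\to+\infty$.
  Put $\Lambda':=n\sum_{t<T}\rho_t(m_0)$ and $\Theta:=(\Lambda'-\Lambda)/\sqrt\Lambda$.
  By \eqref{eq:stab} and \eqref{eq:lln}, $\Lambda'/\Lambda\to1$ in probability.
  By \eqref{eq:cond}, the law of $\bar A$ is within $o(1)$ in total variation of the mixture of the laws $\Poi(\Lambda')$.
  Hence for every real $y$
  \begin{equation*}
    \EE e^{iy(\bar A-\Lambda)/\sqrt\Lambda}=e^{-y^2/2}\EE e^{iy\Theta}+o(1).
  \end{equation*}
  The left hand side tends to $e^{-y^2/2}$, because $d_L(n,T)\to0$.
  Thus $\Theta\to0$ in probability.
  On $\Omega_L$, \eqref{eq:resp} gives $|\Lambda'-\Lambda|\geq cT|N/L-r|-C$.
  As $\Lambda\leq nT$, we conclude that $\sqrt T(N/L-r)\to0$ in probability.
\end{proof}

\begin{re}
  The observation does not need to start at time zero.
  Assume Conditions~\ref{co:1} and~\ref{co:2} with deterministic $N$.
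  Then, uniformly in $s\geq0$, the total variation distance between the restrictions of $P_{n,s+T}$ and $Q_{n,s+T}$ to the times $s,\dots,s+T$ is at most $Cn\sqrt{T+\log L}/L$.

  To see this we can take $n\leq L/4$.
  Let $\ell:=\lceil C'\log L\rceil$ with $C'$ large.
  For $s\leq\ell$ the claim follows from Theorem~\ref{teo:rate}.
  For $s>\ell$, Lemma~\ref{le:ent} and \eqref{eq:filter} with $v=0$ give $\EE\cE_{s-\ell,s+T}(\cF_{s-\ell})\leq C(T+\ell)n^2/L^2$.
  So, up to the stated error, from time $s-\ell$ on the $n$ bins move as independent queues driven by $\mu$.
  For large $L$ the event $G$ is sure, and by \eqref{eq:mom} the starting points of these queues have a bounded exponential moment.
  By Lemmas~\ref{le:drift} and~\ref{le:harris}, each queue meets an independent nonlinear process before time $s$, except with probability $Ce^{-c\ell}\leq1/L$.
  Letting them move together after they meet proves the claim.
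\end{re}

\end{document}
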